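\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Circ}{\mathit{Circ}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Smoothness and Interpolation Theorems\\
for the Circumscription of Unary Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Craig's theorem divides a classical entailment into two steps that meet in one sentence over the shared symbols. Amir studied the corresponding property of circumscription. He conjectured that finite first-order interpolants require the order on models to be \emph{smooth}, meaning that every model of a sentence lies above a minimal one. We consider finite theories that add unary predicates and propositional letters to a given class of background structures, and we ask that smoothness and interpolation hold for all such theories. In this setting we prove the conjecture for every class.

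For structures whose relations have arity at most two, we determine exactly when smoothness holds. Such a structure is smooth iff no infinite successor chain is first-order definable in it with set parameters. Equivalently, it can be broken down to single points by a well-founded process in which the parts interact through finitely many colors. These are also exactly the structures over which circumscription preserves consistency, and those over which it is cautiously monotonic. For first-order axiomatizable classes of arity at most two we prove the converse of the conjecture as well. There, smoothness gives finite interpolants, and without it some entailment has no interpolant, not even an infinite one.
\end{abstract}

\section{Introduction}

By Craig's interpolation theorem \cite{Craig}, every entailment $\alpha\models\beta$ of first-order logic (FOL) passes through a sentence that uses only the symbols shared by $\alpha$ and $\beta$. This allows a reasoner to divide a large theory into parts that exchange messages. Amir \cite{Amir} carried the idea over to nonmonotonic systems. For circumscription \cite{McCarthy}, his interpolant for $\Circ[T;P;Q]\models\varphi$ is a set $\gamma$ of classical consequences of $T$ such that $\Circ[\gamma;P;Q]\models\varphi$. It may use only those symbols of $T$ that are minimized or occur in $\varphi$. In FOL his construction can produce an infinite $\gamma$. He asked which conditions give a finite one, and conjectured that the order on models has to be smooth.

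Smoothness is an older concern. A consistent theory may have no minimal model, and the usual example minimizes a set closed under a successor function \cite{Davis,EMR}. The known guarantees restrict the syntax of the theory, for instance to universal sentences \cite{BS,EMR,Lif86}. There is no simple test for individual sentences, since having a countably infinite minimal model is $\Sigma^1_2$-complete \cite{Schlipf}.

We read the conjecture as Kraus, Lehmann and Magidor \cite{KLM} define smoothness: it is a property of the order on a class of models, required for all sentences. Thus, we fix a class $\K$ of background structures. A theory is a sentence that may use additional unary predicates and propositional letters, each of them minimized, varied or fixed. (With an additional binary predicate, smoothness and finite interpolation both fail over every infinite structure.) We prove three main theorems in this setting.

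The first (Theorem~\ref{thm:smooth}) concerns a single structure $M$, of any cardinality, with relations of arity at most two. We show that $M$ is smooth iff no infinite successor chain can be defined in $M$ with set parameters. So the usual example accounts for every failure. We also describe how the smooth structures are built, and show that smoothness is equivalent to the preservation of consistency and to cautious monotonicity. For example, if the background consists of finite towers of blocks, of any number and any heights, then every satisfiable theory has a minimal model. One infinite tower destroys this property.

The second (Theorem~\ref{thm:necessary}) is the conjecture. For every class $\K$, in any signature, if all entailments over $\K$ have finite interpolants, then $\K$ is smooth.

The third (Theorem~\ref{thm:sufficient}) is its converse for first-order axiomatizable classes of arity at most two. Over such a class, smoothness, finite interpolation, interpolation with infinite sets, and first-order definability of all circumscriptions are equivalent. One consequence is that the first-order case of \cite[Theorem 3.8]{Amir} is false as stated. The propositional case is not affected.

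Later work on nonmonotonic interpolation treats preferential logics \cite{GS} and answer set programs \cite{GPV,JKK}. The first-order results of \cite{GPV} assume that the intended models are first-order definable. The results closest to our proofs come from graph theory. Schmidt \cite{Schmidt} showed that the graphs without infinite paths are those that can be reduced to finite graphs by a well-founded process of deleting finite sets and passing to components. Ossona de Mendez, Pilipczuk and Siebertz \cite{OPS} showed that a class of finite graphs has bounded \emph{shrub-depth} \cite{Shrub} iff no first-order formula with set parameters defines arbitrarily long paths in it. Our decomposition theorem (Theorem~\ref{thm:decomp}) is a version of Schmidt's theorem for dense structures, and a transfinite version of the theorem of \cite{OPS}. Compactness does not reduce it to the latter. A smooth structure can contain every finite graph, and its elementary extensions need not be smooth.

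We take from \cite{OPS} the use of Gy\'arf\'as's path argument \cite{Gyarfas} together with the exclusion of half-graphs. The main new step combines two decompositions when neither their depths nor their numbers of colors are bounded (Section~\ref{sec:join}). For the third theorem we also eliminate monadic second-order quantifiers. For graphs of bounded shrub-depth this elimination is known \cite{GH,Sankaran}, and \cite{Maehlmann} proves a converse for hereditary classes. We derive the form that we need from our decomposition.

\section{Logical Preliminaries}

We use FOL with equality, and write $L(T)$ for the set of nonlogical symbols of $T$. A signature is \emph{binary} if its predicates have arity at most two and its functions have arity at most one. When we decompose a structure, we replace its functions and constants by their graphs.

Monadic second-order logic (MSO) adds quantifiers over sets. The \emph{$q$-theory} of a structure is the set of MSO sentences of quantifier rank at most $q$ that it satisfies. A finite relational signature has finitely many $q$-theories, and each is equivalent to one sentence. We use the following case of the composition theorem for sums.

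\begin{theorem}[See \cite{Shelah,Gurevich}]\label{thm:comp}
For every finite relational signature and every $q$ there is $k\geq1$ with the following property. The $q$-theory of a disjoint union of structures is determined by the number of summands of each $q$-theory, where all numbers that are at least $k$, finite or infinite, are identified.
\end{theorem}

Every structure has an $\omega$-saturated elementary extension. An $\omega$-saturated structure realizes every finitely satisfiable set of formulas in countably many variables over finitely many parameters. Structures definable in it from finitely many elements are again $\omega$-saturated. See \cite{Hodges} for these facts.

Graphs are undirected, and infinite paths and walks are one-way infinite. We often use the following observation. An infinite walk that visits each vertex only finitely often contains an infinite path, obtained by leaving each vertex at its last visit.

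\section{Decomposable Structures}

\subsection{Rays and Splittings: Overview}

In this section a relation is \emph{definable} in $M$ if a first-order formula defines it using finitely many arbitrary subsets of $M$ as unary predicates. A \emph{ray} is a relation $\{(u_i,u_{i+1}):i<\omega\}$ in which the $u_i$ are distinct. We call $M$ \emph{ray-free} if no ray is definable in it.

\begin{lemma}\label{lem:ray}
A ray is definable in $M$ in each of the following cases.
\begin{enumerate}
\item Some definable graph has an induced infinite path.
\item Some definable graph is locally finite and has an infinite component.
\item For some definable $E$ and points $a_i,b_i$ $(i<\omega)$, we have $E(a_i,b_j)$ iff $i\leq j$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, mark the vertices of the path by their positions modulo $3$. In the second, K\"onig's lemma applied to a breadth-first search tree gives an induced infinite path. In the third, $i<i'$ iff some $b_j$ satisfies $E(a_i,b_j)\land\neg E(a_{i'},b_j)$. So the $a_i$ are distinct, and their order and its successor relation are definable.
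\end{proof}

For the rest of this section, $M$ has universe $U$ and a finite relational binary signature. Let $e(x,y)$ be the list of truth values of $R(x,y)$ and $R(y,x)$, for the binary relations $R$ of $M$. Note that $e(x,y)$ determines $e(y,x)$.

\begin{definition}
A \emph{splitting} of $X\subseteq U$ is a partition of $X$ into \emph{parts}, together with a coloring $c$ of $X$ by finitely many colors and a \emph{table} $t$, such that
\[
e(x,y)=t(c(x),c(y))\quad\text{whenever $x,y$ lie in different parts.}
\]
Sets with at most one point have \emph{depth} $0$. The depth of any other set is the least ordinal $\alpha$, if there is one, such that the set has a splitting into parts of depth less than $\alpha$. A set is \emph{decomposable} if it has a depth, and $M$ is decomposable if $U$ is.
\end{definition}

By induction, a subset of a decomposable set is decomposable and has no larger depth. A set that has a splitting into decomposable parts is decomposable. Unary predicates have no effect on depth. Pure sets, equivalence relations and disjoint unions of finite structures are examples of decomposable structures.

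We need splittings whose parts are held together by the relations of $M$. Call a color \emph{common} if it occurs in infinitely many parts. The \emph{deviation graph} of a splitting joins distinct points $x,y$ of common colors when $e(x,y)\neq t(c(x),c(y))$. Its edges lie inside parts. A part is \emph{regular} if all its colors are common and it is connected in this graph. A part is \emph{special} if it is a single point whose color occurs nowhere else. The splitting is \emph{normal} if every part is regular or special.

\begin{lemma}\label{lem:normal}
Let $X$ be decomposable, with at least two points and a given finite coloring. Then $X$ has a normal splitting whose parts have smaller depth and whose coloring refines the given one.
\end{lemma}

\begin{proof}
We use induction on depth. Take a splitting into parts of smaller depth, and refine its coloring $c$ by the given one. Fill in undefined entries of $t$ arbitrarily. Join distinct $x,y$ if $e(x,y)$ or $e(y,x)$ disagrees with the table, and replace the parts by the components of this graph. This is again a splitting into parts of smaller depth.

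Only finitely many parts contain a color that is not common. If such a part is a single point, give it a new color. Otherwise, replace it by a normal splitting of its own that refines $c$, with colors that are not used outside it. The result is a splitting with finitely many colors. The new parts are regular or special, and all the remaining parts are regular.
\end{proof}

Let $M$ be decomposable with $|U|\geq2$. Apply Lemma~\ref{lem:normal} to $U$, and then recursively to every part with at least two points, always refining the previous coloring. We call the result a \emph{tree} of $M$. Its \emph{nodes} are the sets that were split, and $c_s$ is the coloring of the node $s$.

Any two nodes are nested or disjoint, and every node except the root $U$ is a regular part of its parent. Since depth decreases, there is no infinite descending chain of nodes, and each point lies in finitely many nodes. Moreover,
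\begin{equation}\label{eq:twin}
e(z,y)=e(z',y)\quad\text{if $c_s(z)=c_s(z')$ and $y$ is outside the parts of $s$ containing $z$ and $z'$.}
\end{equation}
To see this, use the splitting of the least node that contains $s\cup\{y\}$.

\subsection{Combining Two Decompositions}\label{sec:join}

Two decomposable relations need not be decomposable together. For example, an infinite path is the union of two matchings. We show that this cannot happen inside a ray-free structure. The proof uses two lemmas.

The first lemma says that one formula can recover the deviation graphs of infinitely many disjoint nodes, although their tables may have unbounded size. It uses majority votes among sample points, an idea borrowed from the definability of types in stability theory.

\begin{lemma}\label{lem:link}
Let $\A$ be a countable family of pairwise disjoint non-root nodes of a tree of $M$. For each $A\in\A$ let $F_A\subseteq A$ be finite. Then there is a definable, locally finite graph in which each $F_A$ lies within one component.
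\end{lemma}

\begin{proof}
Enlarge each $F_A$ to a finite subset of $A$ that is connected in the deviation graph of the parent of $A$. Let $X=\bigcup_A F_A$. The \emph{label} of $x\in F_A$ is $\ell(x)=(s,c_s(x))$, where $s$ is the parent of $A$. For a label $\ell=(s,d)$ and $y\in U$, put $r_\ell(y)=e(z,y)$, where $z$ is any point of color $d$ in a part of $s$ that does not contain $y$. Such a point exists because $d$ is common, and its choice does not matter by (\ref{eq:twin}).

If $x\in F_A$, then $r_{\ell(x)}(y)=e(x,y)$ for $y\notin A$. For $y\in A$, it is the value given by the table of the parent. Hence
\[
\Gamma=\{(x,y)\in X^2: x\neq y\text{ and }e(x,y)\neq r_{\ell(x)}(y)\}
\]
is the disjoint union of the deviation graphs on the sets $F_A$. It suffices to show that $\Gamma$ is definable.

For each of the countably many labels $(s,d)$, choose seven \emph{samples}, that is, points of color $d$ in seven different parts of $s$. Choose them one at a time, so that all samples are distinct and no member of $\A$ contains two. This is possible for the following reason. Since $s$ properly contains a member of $\A$, every member of $\A$ that meets $s$ lies inside one part of $s$. So each step has to avoid only finitely many parts. Let $\Sigma$ be the set of all samples.

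Let $x\in F_A$ and $y\in F_B$ be distinct, and let $\ell=\ell(x)=(s,d)$. We claim that $\Gamma(x,y)$ holds iff there are distinct $z_1,\dots,z_4\in\Sigma$ such that
\begin{enumerate}
\item[(i)] for all but at most one $w\in\Sigma$, at least three of the $e(z_i,w)$ equal $e(x,w)$; and
\item[(ii)] at least three of the $e(z_i,y)$ differ from $e(x,y)$.
\end{enumerate}
This is a first-order condition with parameter $\Sigma$, so the claim proves the lemma.

Suppose that $\Gamma(x,y)$ holds, and take four samples of $\ell$. At every point $w$, at least three of them give the value $r_\ell(w)$. This yields (ii). It also yields (i), because $A$ contains at most one sample.

Conversely, assume (i) and (ii). At most one $z_i$ is in $B$, so we may assume that $z_1,z_2,z_3\notin B$. Let $w_1,\dots,w_7$ be the samples of $\ell(y)$. Choose $z_0$ of color $d$ in a part of $s$ that contains none of $y,w_1,\dots,w_7$. Then $z_0\notin B$, since otherwise that part would include $B$.

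By (\ref{eq:twin}), for each $i\leq3$ we have $e(z_i,w_j)=e(z_i,y)$ for all but at most one $j$. Discard these at most four indices $j$. Discard also an index for which $w_j$ is the exception in (i), and an index for which $w_j\in A$. Some $j$ remains, and for it
\[
e(x,w_j)=r_\ell(w_j)=e(z_0,w_j)=e(z_0,y)=r_\ell(y).
\]
By (i), two of $z_1,z_2,z_3$ have $e(z_i,w_j)=r_\ell(y)$, and therefore $e(z_i,y)=r_\ell(y)$. By (ii), one of these two has $e(z_i,y)\neq e(x,y)$. Thus $\Gamma(x,y)$ holds.
\end{proof}

Now take trees of two structures with the same universe. Their \emph{incidence graph} has as vertices the points and the nodes of both trees, with nodes of different trees regarded as distinct. Each point is joined to the nodes that contain it. The second lemma reroutes a path in this graph so that Lemma~\ref{lem:link} applies to it.

\begin{lemma}\label{lem:reroute}
If the incidence graph has an infinite path, then it has one whose nodes are covered by four families, each consisting of pairwise disjoint nodes of one tree.
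\end{lemma}

\begin{proof}
Call the set of points of an infinite path a \emph{thread}. Let $X_0$ be a thread, and let $s_1,s_2,\dots$ list the countably many nodes that meet it. For $n\geq1$, choose a thread $X_n\subseteq X_{n-1}$ with $X_n\cap s_n$ finite if there is one, and put $X_n=X_{n-1}$ otherwise. Let $R_n$ be a path with point set $X_n$.

There is a thread $X\subseteq X_0$ such that every $X\setminus X_n$ is finite. To obtain it, list the points of $X_0$ and the nodes $s_n$ in one sequence. Walk along $R_0$. Having reached $R_{n-1}$, move forward on it to a point of $X_n$ from which $R_n$ avoids the first $n$ listed vertices, and continue along $R_n$. This walk visits each vertex finitely often, and any infinite path in it gives such an $X$.

Call a node \emph{large} if it contains infinitely many points of $X$, and \emph{small} otherwise. Then
\begin{equation}\label{eq:unavoid}
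\text{every thread contained in $X$ meets every large node.}
\end{equation}
Indeed, if such a thread misses $s_n$, then a tail of it is a thread in $X_{n-1}$ that misses $s_n$. So $X_n\cap s_n$ is finite, and $s_n$ is small.

Our four families are the maximal small nodes and the minimal large nodes of the two trees. Take a path with point set $X$, and replace each small node on it by the maximal small node above it. The resulting walk $R$ visits each vertex finitely often, because a small node contains only finitely many points of $X$. If $R$ has finitely many large nodes, then a tail of $R$ contains the required path.

Otherwise, the large nodes cut $R$ into finite walks, which we call \emph{runs}. Each vertex lies on finitely many runs, and different runs are followed by different large nodes. A run \emph{meets} a node if one of its points belongs to that node. Every large node is met by infinitely many runs. Call two distinct minimal large nodes \emph{linked} if infinitely many runs meet both.

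We claim that every minimal large node $m$ is linked to infinitely many others. Suppose not. Let $F$ be the finite set consisting of $m$, the nodes linked to $m$, and all their ancestors. Any large node $s\notin F$ has a minimal large node $m'\subseteq s$ in its own tree, and $m'\notin F$. So infinitely many runs meet $s$ and do not meet $m$. We can therefore walk from $s$ into such a run, not used before, and follow it to a large node outside $F$, also not used before. Start from any large node of $R$ outside $F$ and repeat this step. We get a walk that visits each vertex finitely often and whose points lie in $X\setminus m$. This contradicts (\ref{eq:unavoid}).

By the claim, there are distinct minimal large nodes $m_1,m_2,\dots$ with $m_i$ linked to $m_{i+1}$. Connect each $m_i$ to $m_{i+1}$ through a run that meets both, using different runs for different $i$. This walk visits each vertex finitely often, and all its nodes belong to the four families.
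\end{proof}

\begin{theorem}[Combining Decompositions]\label{thm:join}
Let $M$ be ray-free, and let $\bar E_1,\bar E_2$ be finite lists of definable binary relations. If $(U,\bar E_1)$ and $(U,\bar E_2)$ are decomposable, then so is $(U,\bar E_1,\bar E_2)$.
\end{theorem}

\begin{proof}
We may assume that $|U|\geq2$. Let $I$ be the incidence graph of trees of the two structures. Suppose that $I$ has an infinite path. Take one as in Lemma~\ref{lem:reroute}, and pass to a tail that avoids the roots. For each node $A$ on it, let $F_A$ consist of its two neighbors on the path. Lemma~\ref{lem:link} gives four definable, locally finite graphs whose union has an infinite component. This contradicts Lemma~\ref{lem:ray}. So $I$ has no infinite path.

Let $F$ be a finite set of nodes that is closed under ancestors. The point sets of the components of $I-F$ form a splitting of $(U,\bar E_1,\bar E_2)$, in which the color of $x$ is $\{(s,c_s(x)):x\in s\in F\}$. Indeed, let $x,y$ lie in different components. In each tree, the least node that contains both is in $F$, and it has $x,y$ in different parts. The colors of $x,y$ identify this node and the relevant entry of its table.

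The rest is Schmidt's argument \cite{Schmidt}. Call a component \emph{hard} if its point set is not decomposable in $(U,\bar E_1,\bar E_2)$. By the last paragraph, when $F$ is enlarged, each hard component contains a new hard component. Suppose that the connected graph $I$ is hard. Start with $F=\emptyset$ and a path of one vertex.

At each stage we have a finite path whose last vertex $v$, and no other, lies in a hard component $C$ of $I-F$. If $v$ is a node, add it and its ancestors to $F$. If $v$ is a point, add all nodes that contain it. Choose a new hard component $C'\subseteq C$. It does not contain $v$, which is now deleted or isolated. Extend the path by a shortest path in $C$ from $v$ to $C'$. This produces an infinite path in $I$, a contradiction.
\end{proof}

\subsection{Decomposition of Ray-Free Structures}

\begin{theorem}[Decomposition]\label{thm:decomp}
Every ray-free structure with a finite relational binary signature is decomposable.
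\end{theorem}

\begin{proof}
Call a definable binary relation $D$ \emph{good} if $(U,D)$ is decomposable. The diagonal and all rectangles $A\times B$ are good, with singletons as parts. By Theorem~\ref{thm:join}, the good relations are closed under Boolean operations, and it suffices to show that each binary relation $E$ of $M$ is good.

Suppose that $E$ is not good. Let $E^1$ and $E^0$ be $E$ and its complement, each with the diagonal removed. Call a pair of sets $(A,B)$ \emph{bad} if $E^1\cap(A\times B)$ is not good, or equivalently if $E^0\cap(A\times B)$ is not good. Enlarging a bad pair keeps it bad. If one side of a bad pair is divided into finitely many pieces, then some piece gives a bad pair. A pair with a side of at most one point is not bad, because the relation on it is a rectangle. For a bad pair, define
\begin{align*}
S(A,B)&=\{\eps:\ (A,\{b\in B:E^\eps(a,b)\})\text{ is bad for some }a\in A\},\\
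S'(A,B)&=\{\eps:\ (\{a\in A:E^\eps(a,b)\},B)\text{ is bad for some }b\in B\}.
\end{align*}
These are nonempty subsets of $\{0,1\}$, and they can only shrink when the pair shrinks. Choose a bad pair $(A,B)$ all of whose bad subpairs have the same $S$ and $S'$. If some bad pair has disjoint sides, make this choice inside it.

Suppose that $\eps\in S$ and $1-\eps\in S'$. Starting from $(A_0,B_0)=(A,B)$, we can choose $a_n\in A_n$ and then $b_n\in B_{n+1}$ so that the pair stays bad as we pass to
\[
B_{n+1}=\{b\in B_n:E^\eps(a_n,b)\},\qquad
A_{n+1}=\{a\in A_n:E^{1-\eps}(a,b_n)\}.
\]
Then $E^\eps(a_i,b_j)$ holds iff $i\leq j$, contrary to Lemma~\ref{lem:ray}. Hence $S=S'=\{\eps\}$ for one value $\eps$.

Let $D=E^{1-\eps}\cap(A\times B)$. Let $G$ be its underlying undirected graph, and write $N(v)$ for the set of neighbors of $v$ in $G$. We claim that the set $D_v$ of pairs in $D$ with a coordinate in $N(v)$ is good.

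Put $O=\{b:D(v,b)\}$. The pair $(A,O)$ is not bad, since $O$ is empty if $v\notin A$, and $1-\eps\notin S$. The pair $(A\cap O,B)$ is not bad either. If $A\cap B=\emptyset$, its first side is empty. Otherwise no disjoint pair is bad, and we divide it into the disjoint pair $(A\cap O,B\setminus O)$ and the subpair $(A\cap O,O)$ of $(A,O)$. So the pairs in $D$ with a coordinate in $O$ form a good relation. The same argument, using $S'$, applies to $\{a:D(a,v)\}$. This proves the claim.

We finish with Gy\'arf\'as's argument. Call a set $C$ \emph{heavy} if $D\cap C^2$ is not good. Thus $U$ is heavy. If $C$ is heavy, then some component of $G$ restricted to $C$ is heavy, because the components form a splitting with one color. By the claim, $C\setminus N(v)$ is also heavy for every $v$.

Choose a heavy connected set $C_0$ and $v_0\in C_0$. Suppose that $C_n$ is heavy and connected, and that $v_n$ has a neighbor in it. Let $C_{n+1}$ be a heavy component of $C_n\setminus N(v_n)$. Since $C_n$ is connected, some $v_{n+1}\in C_n\setminus C_{n+1}$ has a neighbor in $C_{n+1}$, and necessarily $v_{n+1}\in N(v_n)$. The points $v_1,v_2,\dots$ are distinct. For $j\geq n+2$ we have $v_j\in C_{n+1}$, so $v_j\notin N(v_n)$. Hence $G$ has an induced infinite path, contrary to Lemma~\ref{lem:ray}.
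\end{proof}

\section{Circumscription}

\subsection{Circumscription over a Class of Structures: Overview}

Let $\K$ be a class of \emph{background structures} in a signature $L_0$. An \emph{auxiliary} is a unary predicate or a propositional letter outside $L_0$. When convenient, we regard a letter as a unary predicate that is either empty or full. Theories $T$ and queries $\varphi$ are first-order sentences over $L_0$ and the auxiliaries. $P$ and $Q$ are disjoint finite lists of auxiliaries, which are minimized and varied, respectively. All other symbols are fixed.

We use the preferential semantics of \cite{Lif85}. For expansions $N',N$ of the same background structure, $N'\leq N$ means that they agree outside $P,Q$ and that each predicate of $P$ in $N'$ is a subset of its value in $N$. We write $N'<N$ if one of these inclusions is strict. A model of a sentence, or of a set of sentences, is \emph{minimal} if no model of it is strictly below. These are the models of its circumscription. For a sentence $T$, they are defined by the MSO sentence
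\[
\Circ[T;P;Q]\ =\ T\land\neg\exists P'Q'\,\bigl(P'<P\land T(P',Q')\bigr).
\]
A model \emph{over $\K$} is an expansion of a member of $\K$, and $\models_\K$ is entailment restricted to such models. For $\K=\{M\}$ we write $\models_M$.

\begin{definition}
$M$ is \emph{smooth} if for all $T,P,Q$ and every model $N$ of $T$ over $M$ there is a minimal model $N'\leq N$ of $T$. A class is smooth if all its members are.
\end{definition}

\subsection{Smoothness in Circumscription}

Call a family of $m$-tuples of sets \emph{grounded} if every member lies above a minimal member under componentwise inclusion. Products of grounded families are grounded. So are finite unions. To see this, descend to a minimal member of one of the families. If it is not minimal in the union, descend strictly and repeat. No family can be used twice.

A structure with a splitting is definable without quantifiers in the disjoint union of its parts, once each part carries its colors and the full binary relation. By Theorem~\ref{thm:comp}, its $q$-theory is therefore determined by the table and by the number, up to a threshold $k$, of colored parts of each $q$-theory. We call this list of numbers the \emph{profile}.

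The next lemma says that minimal solutions exist over a decomposable structure, even for MSO conditions.

\begin{lemma}\label{lem:grounded}
If $M$ is decomposable, then every family $\F$ of $m$-tuples of subsets of $M$ that is defined by an MSO formula with set parameters is grounded.
\end{lemma}

\begin{proof}
We use induction on depth. At depth $0$ the family is finite. Otherwise, take a splitting into parts of smaller depth, and let $q$ be the rank of the formula. A tuple $X$ has a \emph{piece} $X_i$ in each part $i$. The \emph{type} of this piece is the $q$-theory of the part expanded by the colors, the parameters and $X_i$. By induction, the pieces in one part whose types lie in a given set form a grounded family.

Membership in $\F$ depends only on the profile, and there are finitely many profiles. So we may assume that $\F$ consists of all tuples with one profile. Let $\Theta$ be the set of types that occur at least $k$ times in it. All members of $\F$ have the same finite number $n$ of pieces with types outside $\Theta$.

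Call part $i$ \emph{dead} for $X$ if no piece contained in $X_i$ has its type in $\Theta$. A member of $\F$ has at most $n$ dead parts, and they stay dead when it shrinks. Below a given member of $\F$, choose $X\in\F$ with as many dead parts as possible.

Choose a finite set $J$ of parts that includes all those whose type in $X$ is outside $\Theta$, and $k$ parts of each type in $\Theta$. For $i\notin J$, shrink $X_i$ to a piece that is minimal among those with type in $\Theta$. The resulting tuple $X'$ has the same profile. Every member of $\F$ below $X'$ agrees with $X'$ outside $J$, since otherwise it would have a new dead part.

The members of $\F$ that agree with $X'$ outside $J$ form a finite union of products of grounded families, according to the types of their pieces in $J$. So one of them is minimal among them and lies below $X'$. It is then minimal in $\F$.
\end{proof}

\begin{theorem}[Smoothness for Circumscription]\label{thm:smooth}
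For a structure $M$ with a binary signature, the following are equivalent.
\begin{enumerate}
\item $M$ is smooth.
\item For all $T,P,Q$, if $T$ has a model over $M$, then so does $\Circ[T;P;Q]$.
\item For all $T,P,Q,\beta,\varphi$, if $\Circ[T;P;Q]\models_M\beta\land\varphi$, then $\Circ[T\land\beta;P;Q]\models_M\varphi$ (cautious monotonicity).
\item $M$ is ray-free.
\item Every reduct of $M$ to a finite signature is decomposable.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:decomp} shows that 4 implies 5. To get from 5 to 1, apply Lemma~\ref{lem:grounded} to the family of values of $P$ that satisfy $\exists Q\,T$, with the fixed auxiliaries as parameters.

Clearly 1 implies 2. It implies 3 as in \cite{KLM}. A minimal model $N$ of $T\land\beta$ lies above a minimal model $N'$ of $T$, which satisfies $\beta$. So $N$ and $N'$ agree on $P$. Hence $N$ is a minimal model of $T$ and satisfies $\varphi$.

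Finally, suppose that $\theta(x,y)$ defines a ray, and name its parameters by fixed auxiliaries. Let $P$ be a new unary predicate, and let $Q$ be the empty list. Let $T$ say that $\theta$, restricted to $P$, is the graph of a function from $P$ to $P$ that is injective but not surjective. The ray gives a model of $T$ over $M$. In any model of $T$ we can remove from $P$ a point outside the range and obtain another model. So $T$ has no minimal model, and 2 fails.

Now let $\beta$ be $\forall x\,(P(x)\leftrightarrow W(x))$, with $W$ new and fixed. Then $\Circ[T;P;Q]\models_M\beta\land\bot$. However, $T\land\beta$ has models over $M$, and all of them are minimal. So 3 fails as well.
\end{proof}

\subsection{Interpolation in Circumscription}

In this section we prove two interpolation theorems. The first says that finite interpolants require smoothness, and it holds for all classes and signatures. The second gives the converse for axiomatizable classes with a binary signature. We use the notion of interpolant from \cite{Amir}, counting $L_0$ and $P$ as part of the vocabulary of $T$.

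\begin{definition}
Suppose that $\Circ[T;P;Q]\models_\K\varphi$. An \emph{interpolant} is a set $\gamma$ of first-order sentences in the signature $P\cup\bigl(L(\varphi)\cap(L_0\cup L(T))\bigr)$ such that
\[
T\models_\K\gamma\qquad\text{and}\qquad\Circ[\gamma;P;Q]\models_\K\varphi.
\]
$\K$ has \emph{interpolation} if every such entailment has an interpolant. It has \emph{finite interpolation} if the interpolant can always be a single sentence.
\end{definition}

Our first lemma says that interpolants eliminate set quantifiers.

\begin{lemma}\label{lem:gadget}
Let $\psi(X)$ be a first-order sentence and $X$ a unary auxiliary. If $\K$ has interpolation, then $\exists X\,\psi$ is equivalent over $\K$ to a set of first-order sentences in the other symbols of $\psi$. If $\K$ has finite interpolation, then one sentence suffices.
\end{lemma}

\begin{proof}
Take a new letter $p$ and new unary predicates $H,Q$, and put
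\begin{equation}\label{eq:gadget}
T=\psi(H)\land(p\lor\psi(Q)),\qquad\varphi=\neg p\land\psi(Q).
\end{equation}
In a model of $T$ in which $p$ holds, we can set $Q=H$ and make $p$ false. Hence $\Circ[T;p;Q]\models_\K\varphi$. Let $\gamma$ be an interpolant. It does not mention $H$. Obtain $\gamma^\circ$ from it by making $p$ true and $Q$ empty.

If $\exists X\,\psi$ holds, then a witness for $H$, with $p$ true and $Q$ empty, gives a model of $T$. So $\gamma^\circ$ holds. Conversely, suppose that $\gamma^\circ$ holds. With $p$ true and $Q$ empty we get a model of $\gamma$ that violates $\varphi$, so it is not minimal. A smaller model of $\gamma$ has $p$ false. It is minimal, and so it satisfies $\psi(Q)$.
\end{proof}

\begin{theorem}[Finite Interpolation Requires Smoothness]\label{thm:necessary}
Let $\K$ be any class of structures, in any signature. If $\K$ has finite interpolation, then $\K$ is smooth.
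\end{theorem}

\begin{proof}
Every MSO sentence can be written with all set quantifiers in front, by treating individuals as singleton sets. Applying Lemma~\ref{lem:gadget} from the inside out, we see that every MSO sentence is equivalent over $\K$ to a first-order sentence.

Suppose that smoothness fails for $T,P,Q$. The statement ``this is a model $N$ of $T$, and there is no minimal model $N'\leq N$ of $T$'' is an MSO sentence. Let $T'$ be a first-order equivalent over $\K$. Then $T'$ has a model over $\K$. Every such model has a model of $T$ strictly below it, and that model also satisfies $T'$. Hence $\Circ[T';P;Q]\models_\K\bot$.

Let the sentence $\gamma$ be an interpolant for this entailment. It has a model over $\K$, but no minimal one. However, $\gamma$ mentions only $P$, so it is a sentence about a pure set. Pure sets are decomposable, and Lemma~\ref{lem:grounded} gives a minimal model below the given one. This is a contradiction.
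\end{proof}

The converse does not hold for every class. The class of finite linear orders is smooth. Over it, even length has the form $\exists X\,\psi$, and it is well known that no first-order sentence expresses it. By Lemma~\ref{lem:gadget}, this class lacks finite interpolation. For axiomatizable classes, compactness supplies the uniformity that is missing in this example.

\begin{lemma}\label{lem:elim}
Let $\K$ be the class of all models of a first-order theory in a binary signature. If every member of $\K$ is ray-free, then every MSO sentence over $L_0$ and the auxiliaries is equivalent over $\K$ to a first-order sentence in the same symbols.
\end{lemma}

\begin{proof}
Fix $q$. Call a first-order sentence \emph{decisive} for a finite relational signature if all its models in that signature have the same $q$-theory. We claim that every $\omega$-saturated ray-free structure $N$ with a finite relational binary signature satisfies a decisive sentence. By Theorem~\ref{thm:decomp} we may use induction on depth, for all such signatures at once. Depth $0$ is trivial.

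Take a normal splitting of $N$ into parts of smaller depth. Merge any two common colors that have the same row in the table $t$. This changes neither the parts nor the deviation graph. As parameters, take the finitely many special points and, for each common color $d$, three points of color $d$ in different parts.

Let $x$ lie in a regular part. For common $d$, the entry $t(c(x),d)$ is the majority value of $e(x,z)$ over the three parameters $z$ of color $d$. For the color $d$ of a special point $h$, it is $e(x,h)$. These entries determine $c(x)$. So the coloring and the deviation graph are first-order definable from the parameters.

The components of this graph have bounded diameter. Otherwise it would have arbitrarily long induced paths, and by saturation an infinite one, contrary to Lemma~\ref{lem:ray}. Since these components are the regular parts, the partition is first-order definable from the parameters too.

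Each colored part is therefore $\omega$-saturated. It is also ray-free and of smaller depth, so it satisfies a decisive sentence. By saturation, finitely many decisive sentences $\sigma_1,\dots,\sigma_n$ cover all the parts. Let $\sigma$ say that there are parameters for which the formulas above define a splitting with table $t$, that every colored part satisfies some $\sigma_i$, and that the profile read from the $\sigma_i$ is that of $N$. This is a first-order sentence true in $N$. It is decisive by Theorem~\ref{thm:comp}, and the claim follows.

Now let $\chi$ be an MSO sentence, written in a finite relational signature, and let $q$ be its rank. Every model over $\K$ has an $\omega$-saturated elementary extension, which is again a model over $\K$. So every model over $\K$ satisfies a decisive sentence for the signature of $\chi$. By compactness, finitely many such sentences cover all these models. Over $\K$, $\chi$ is equivalent to the disjunction of those that imply it.
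\end{proof}

\begin{theorem}[Interpolation over Axiomatizable Classes]\label{thm:sufficient}
Let $\K$ be the class of all models of a first-order theory, possibly infinite, in a binary signature. The following are equivalent.
\begin{enumerate}
\item $\K$ is smooth.
\item $\K$ has finite interpolation.
\item $\K$ has interpolation.
\item Every $\Circ[T;P;Q]$ is equivalent over $\K$ to a first-order sentence.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1. By Theorem~\ref{thm:smooth}, Lemma~\ref{lem:elim} applies, and this gives 4. To prove 2, let $\Circ[T;P;Q]\models_\K\varphi$. Let $\psi=\forall\bar X\,\varphi$, where $\bar X$ lists the auxiliaries of $\varphi$ outside $P\cup L(T)$. Changing $\bar X$ does not affect whether a structure is a minimal model of $T$. So all minimal models of $T$ over $\K$ satisfy $\psi$. By Lemma~\ref{lem:elim}, choose a first-order sentence $\gamma$ in the same symbols as
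\begin{equation}\label{eq:up}
\psi\ \lor\ \exists P'Q'\,\bigl(P'<P\land\psi(P',Q')\bigr)
\end{equation}
and equivalent to it over $\K$. These symbols are permitted in an interpolant. By smoothness, a model of $T$ over $\K$ is minimal or lies strictly above a minimal one, so $T\models_\K\gamma$. A minimal model of $\gamma$ over $\K$ cannot satisfy the second disjunct, because the witness would be a smaller model of $\gamma$. Hence it satisfies $\psi$, and therefore $\varphi$.

Clearly 2 implies 3. It remains to show that 3 and 4 both fail if 1 fails. In that case, by Theorem~\ref{thm:smooth}, a formula $\theta$ defines a ray in some model $N$ over $\K$. Let the auxiliary $W$ name the points of the ray. Let $\psi(X)$ say that $X$ is a nonempty proper subset of $W$ and that $\theta(x,y)$ implies $X(x)\leftrightarrow X(y)$.

Then $\exists X\,\psi$ is false in $N$. It is true in an elementary extension that has a new point in $W$, with the original ray as witness. Both structures are models over $\K$. So $\exists X\,\psi$ is not equivalent over $\K$ to any set of first-order sentences, and 3 fails by Lemma~\ref{lem:gadget}. Also, when $p$ is true, $\Circ[p\lor\psi(Q);p;Q]$ is equivalent to $\neg\exists X\,\psi$. So 4 fails.
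\end{proof}

Amir also asked about prioritized circumscription. Here $P$ is divided into lists $P_1,\dots,P_n$, and models are compared by inclusion on the first list on which they differ.

\begin{corollary}[Interpolation with Priorities]
If $\K$ is as in Theorem~\ref{thm:sufficient} and is smooth, then prioritized circumscription over $\K$ is smooth and has finite interpolation.
\end{corollary}

\begin{proof}
Minimize $P_1,\dots,P_n$ in turn by Lemma~\ref{lem:grounded}, keeping the earlier lists fixed and varying the later ones. Leave the model unchanged at any step where the current list is already minimal. This gives a minimal model below the original one in the prioritized order. The interpolant is again (\ref{eq:up}), with $<$ read as that order.
\end{proof}

Theorem~\ref{thm:sufficient} applies to the class of all structures with one binary relation, which is not smooth. Its proof shows that (\ref{eq:gadget}), with $\theta$ equal to that relation, has no interpolant even among infinite sets of sentences. This is a counterexample to the first-order case of \cite[Theorem 3.8]{Amir}. The argument there assumes that an elementary extension of a minimal model is minimal, which is not true in general.

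The same example shows why smoothness must be required of all sentences. In (\ref{eq:gadget}) only one letter is minimized, so every model of that particular $T$ lies above a minimal one, and yet there is no interpolant. In the other direction, if $\varphi$ mentions every symbol of $T$, then $T$ itself is a finite interpolant, whether or not it has minimal models.

Finally, suppose that binary auxiliaries are allowed. Over any infinite structure, one of them can serve as $\theta$ in the proof of Theorem~\ref{thm:smooth}. This gives a satisfiable theory with no minimal model. By the last paragraph of the proof of Theorem~\ref{thm:necessary}, its entailment of $\bot$ has no finite interpolant.

\section{Summary}

We studied the circumscription of unary predicates over a class of background structures. Finite interpolation implies smoothness for every class, as Amir conjectured. In a binary signature, the smooth structures are exactly the ray-free ones, and they are described by well-founded decompositions. For axiomatizable classes in a binary signature, smoothness is also sufficient for finite interpolation, with or without priorities.

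We leave three questions open. First, does Theorem~\ref{thm:smooth} extend to background relations of higher arity? A ray still destroys smoothness there, but Lemma~\ref{lem:link} and the proof of Theorem~\ref{thm:decomp} depend on the relations being binary. Second, which smooth classes have finite interpolation when they are not axiomatizable? The finite linear orders show that a further condition is needed. Third, how large are the interpolants? Our proof obtains them by compactness and gives no bound, while their use in dividing a reasoning task depends on their size.

\begin{thebibliography}{99}\small

\bibitem{Amir} E.~Amir. Interpolation theorems for nonmonotonic reasoning systems. In \emph{9th International Workshop on Non-Monotonic Reasoning}, 2002. arXiv:cs/0207064.

\bibitem{BS} G.~Bossu and P.~Siegel. Saturation, nonmonotonic reasoning and the closed-world assumption. \emph{Artificial Intelligence} 25, 1985.

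\bibitem{Craig} W.~Craig. Three uses of the Herbrand--Gentzen theorem in relating model theory and proof theory. \emph{Journal of Symbolic Logic} 22, 1957.

\bibitem{Davis} M.~Davis. The mathematics of non-monotonic reasoning. \emph{Artificial Intelligence} 13, 1980.

\bibitem{EMR} D.~Etherington, R.~Mercer and R.~Reiter. On the adequacy of predicate circumscription for closed-world reasoning. \emph{Computational Intelligence} 1, 1985.

\bibitem{GPV} D.~Gabbay, D.~Pearce and A.~Valverde. Interpolable formulas in equilibrium logic and answer set programming. \emph{Journal of Artificial Intelligence Research} 42, 2011.

\bibitem{GS} D.~Gabbay and K.~Schlechta. Semantic interpolation. arXiv:0906.4082, 2009.

\bibitem{GH} J.~Gajarsk\'y and P.~Hlin\v{e}n\'y. Kernelizing MSO properties of trees of fixed height, and some consequences. \emph{Logical Methods in Computer Science} 11, 2015.

\bibitem{Shrub} R.~Ganian, P.~Hlin\v{e}n\'y, J.~Ne\v{s}et\v{r}il, J.~Obdr\v{z}\'alek and P.~Ossona de Mendez. Shrub-depth: capturing height of dense graphs. \emph{Logical Methods in Computer Science} 15, 2019.

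\bibitem{Gurevich} Y.~Gurevich. Monadic second-order theories. In J.~Barwise and S.~Feferman, editors, \emph{Model-Theoretic Logics}. Springer, 1985.

\bibitem{Gyarfas} A.~Gy\'arf\'as. Problems from the world surrounding perfect graphs. \emph{Zastosowania Matematyki} 19, 1987.

\bibitem{Hodges} W.~Hodges. \emph{A Shorter Model Theory}. Cambridge University Press, 1997.

\bibitem{JKK} J.~C. Jung, P.~Koopmann and M.~Knorr. Interpolation in knowledge representation. arXiv:2512.08833, 2025.

\bibitem{KLM} S.~Kraus, D.~Lehmann and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44, 1990.

\bibitem{Lif85} V.~Lifschitz. Computing circumscription. In \emph{Proceedings of IJCAI}, 1985.

\bibitem{Lif86} V.~Lifschitz. On the satisfiability of circumscription. \emph{Artificial Intelligence} 28, 1986.

\bibitem{Maehlmann} N.~M\"ahlmann. Forbidden induced subgraphs for bounded shrub-depth and the expressive power of MSO. arXiv:2501.13903, 2025.

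\bibitem{McCarthy} J.~McCarthy. Circumscription---a form of non-monotonic reasoning. \emph{Artificial Intelligence} 13, 1980.

\bibitem{OPS} P.~Ossona de Mendez, M.~Pilipczuk and S.~Siebertz. Transducing paths in graph classes with unbounded shrubdepth. \emph{European Journal of Combinatorics}, 2025. arXiv:2203.16900.

\bibitem{Sankaran} A.~Sankaran. Some classical model theoretic aspects of bounded shrub-depth classes. arXiv:2010.05799, 2020.

\bibitem{Schlipf} J.~Schlipf. Decidability and definability with circumscription. \emph{Annals of Pure and Applied Logic} 35, 1987.

\bibitem{Schmidt} R.~Schmidt. Ein Ordnungsbegriff f\"ur Graphen ohne unendliche Wege mit einer Anwendung auf $n$-fach zusammenh\"angende Graphen. \emph{Archiv der Mathematik} 40, 1983.

\bibitem{Shelah} S.~Shelah. The monadic theory of order. \emph{Annals of Mathematics} 102, 1975.

\end{thebibliography}

\end{document}
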